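# THE BEST CONSTANT IN THE θ-SUBGRADIENT INEQUALITY FOR CONSTANT θ

Claude

*Autonomous unpublished manuscript*

**Abstract.** László showed that the gradient of a differentiable θ-convex function is a θ-subgradient, provided that θ is radially continuous and vanishes on the diagonal. If θ is a negative constant, his argument gives only a 2θ-subgradient. For such θ, let $\kappa_n$ be the best factor $\kappa$ for which every θ-convex function on an open convex subset of Euclidean $n$-space has a $\kappa\theta$-subgradient at each point. It is known that $\kappa_1=1$. We prove that $e^{-Cn}\le 2-\kappa_n\le e^{-cn}$ for $n\ge2$, with absolute constants $C>c>0$. The examples can be taken smooth and defined on the whole space. In infinite dimensional Hilbert spaces the factor 2 cannot be lowered.

*Key words and phrases:* θ-convex function, ε-convex function, θ-subdifferential, Jensen's inequality, best constant.

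## 1. INTRODUCTION

A convex function on an open convex subset of $\mathbb R^n$ has an affine support at every point. If convexity holds only up to an error, one may ask how much the error must be enlarged for such supports to exist. For a constant error this leads to the theorem of Hyers and Ulam [2], whose best constants grow logarithmically with the dimension (see [1]). We study the question for the θ-convex functions of László [5].

Let $D$ be a convex subset of a real Hilbert space $X$, and let $\theta:D\times D\to\mathbb R$ be symmetric. A function $f:D\to\mathbb R$ is *θ-convex* if
$$f(z)\le(1-t)f(x)+tf(y)-t(1-t)\big(\theta(x,z)+\theta(z,y)\big)\|x-y\|$$
whenever $x,y\in D$, $0<t<1$ and $z=(1-t)x+ty$. Its *θ-subgradients* at $x$ are the elements of
$$\partial_\theta f(x)=\{x^*\in X:\langle x^*,y-x\rangle\le f(y)-f(x)-\theta(x,y)\|x-y\|\ \text{ for all }y\in D\}.$$

Suppose that $D$ is open, $f$ is differentiable and θ-convex, and $\theta(x,\cdot)$ is radially continuous. The proof of [5, Proposition 5.3] shows that $\nabla f(x)$ satisfies the last inequality with $\theta(x,x)+\theta(x,y)$ in place of $\theta(x,y)$. Hence $\nabla f(x)\in\partial_\theta f(x)$ if $\theta(x,x)=0$ (see [5, Remark 5.4 and Section 7]).

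This hypothesis excludes the basic case $\theta\equiv-\varepsilon<0$, that of the $2\varepsilon$-convex functions of Jofré, Luc and Théra [3]. In that case the argument doubles the error. We ask how much of the loss can be avoided by choosing a vector other than the gradient.

**Definition 1.1.** Let θ be a negative constant. We denote by $\kappa_n$ the infimum of the numbers $\kappa>0$ such that $\partial_{\kappa\theta}f(x)\ne\emptyset$ for every θ-convex function $f$ on an open convex subset $D$ of the Euclidean space $\mathbb R^n$ and every $x\in D$.

By scaling, $\kappa_n$ does not depend on θ. On the line nothing is lost: $\kappa_1=1$ by the work of Páles [6]. The bound $\kappa_n\le2$ is familiar from [3].

A lower bound comes from Jung's theorem [4]. The negative of the support function of a compact set of diameter $2\varepsilon$ is $(-\varepsilon)$-convex. It has a $(-\kappa\varepsilon)$-subgradient at $0$ exactly when the set lies in a ball of radius $\kappa\varepsilon$. Thus
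$$\sqrt{2n/(n+1)}\le\kappa_n\le2 .$$
We know of no better earlier bounds for $n\geq 2$. Our main result shows that $\kappa_n$ is always less than 2, but approaches 2 exponentially fast.

**Theorem 1.2.** *There are absolute constants $C>c>0$ such that the following hold for every negative constant θ and every $n\ge2$.*

*(a) Every θ-convex function on an open convex subset of the Euclidean space $\mathbb R^n$ has a $(2-e^{-Cn})\theta$-subgradient at each point.*

*(b) There is a θ-convex function in $C^\infty(\mathbb R^n)$ which has no $(2-e^{-cn})\theta$-subgradient at some point.*

*In particular, $e^{-Cn}\le2-\kappa_n\le e^{-cn}$.*

Section 2 relates the problem to Jensen's inequality and gives two simple examples. Part (a) is proved in Section 3, and part (b) in Section 4. Section 5 lists what remains open.

## 2. θ-SUBGRADIENTS AND JENSEN'S INEQUALITY

From now on $\theta\equiv-1$. Given $x,y$ and $t\in(0,1)$, we write $z=(1-t)x+ty$, $h=y-x$ and
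$$\Delta f=\frac{(1-t)f(x)+tf(y)-f(z)}{t(1-t)} .$$
Thus $f$ is θ-convex if and only if always $\Delta f\ge-2\|h\|$. For a quadratic form $Q$ one has $\Delta Q=Q(h)$. The standard norms of $\mathbb R^n$ and $\ell^2$ are denoted by $|\cdot|$, and the coordinatewise positive and negative parts of $h$ by $h^\pm$.

We begin with the usual duality between supports and Jensen's inequality.

**Proposition 2.1.** *Let $D\subseteq\mathbb R^n$ be open and convex, $f:D\to\mathbb R$ and $\bar x\in D$. Then $\partial_{\kappa\theta}f(\bar x)\neq\emptyset$ if and only if*
$$f(\bar x)\le\sum_jt_jf(x_j)+\kappa\sum_jt_j\|x_j-\bar x\|\tag{1}$$
*for all representations $\bar x=\sum_jt_jx_j$ as a convex combination of points of $D$. It suffices to consider at most $n+1$ points.*

*Proof.* Necessity follows by averaging. Conversely, $\partial_{\kappa\theta}f(\bar x)$ is an intersection of closed half-spaces, one for each $y\neq\bar x$. As $D$ is open, finitely many of them have a bounded intersection. By compactness and Helly's theorem, it is enough that any $n+1$ of them meet. By the theorem of the alternative for linear inequalities [7, Theorem 22.1], this is condition (1). ∎

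The next result makes our examples smooth and everywhere defined.

**Proposition 2.2.** *Let $f$ be continuous and θ-convex on an open convex subset of $\mathbb R^n$, and let $\partial_{\kappa\theta}f(\bar x)=\emptyset$. Then there is a θ-convex $g\in C^\infty(\mathbb R^n)$ with $\partial_{\kappa\theta}g(\bar x)=\emptyset$.*

*Proof.* Let $P$ be the convex hull of finitely many points for which (1) fails. The failure persists under small changes of the values of $f$, and mollification preserves θ-convexity. So we may assume that $f$ is smooth near $P$. Then $\Delta f\ge-\min\{2|h|,L|h|^2\}$ on $P$ for some $L>0$.

For $0<\mu\le1/(2L)$ consider the Moreau envelope
$$f_\mu(x)=\min_{p\in P}\big(f(p)+|x-p|^2/\mu\big).$$
If $p,p'$ are minimizers for $x,y$ and $h'=p'-p$, then
$$\Delta f_\mu\ge\frac{|h-h'|^2}{\mu}-\min\{2|h'|,L|h'|^2\}\ge-\min\{2|h|+\mu,\,2L|h|^2\}\ge-2(1+L\mu)|h| .$$
Hence $f_\mu/(1+L\mu)$ is continuous and θ-convex on $\mathbb R^n$. It tends to $f$ on $P$ as $\mu\to0$. A further mollification gives $g$. ∎

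The following property of the norm on the positive cone underlies the main construction.

**Lemma 2.3.** *Let $x,y\in\ell^2$ have nonnegative coordinates, and let $\nu=\min\{|h^+|,|h^-|\}$. Then*
$$\Delta|\cdot|\le\big(|h|^2-\nu^2/2\big)^{1/2}\qquad\text{and}\qquad 2|z|\,\Delta|\cdot|\le|h|^2 .$$

*Proof.* We may assume that $0<a=|x|\le b=|y|$. Write $\langle x,y\rangle=abc$ with $0\le c\le1$, and put $g=\sqrt{a^2+b^2}$. We have
$$\Delta|\cdot|=\frac{2ab(1-c)}{(1-t)a+tb+|z|}.$$
The numerator is at most $|h|^2$ and the denominator is at least $2|z|$. This gives the second inequality.

Since $|z|^2\ge(1-t)^2a^2+t^2b^2\ge a^2b^2/g^2$, the denominator is also at least $a+ab/g$. Thus
$$\Delta|\cdot|\le(1-c)\frac{2bg}{b+g}\le(1-c)\sqrt{bg}.$$
Using $bg\le g^2-a^2/2$, $(1-c)g^2\le|h|^2$, $2\nu^2\le|h|^2$ and $\nu\le a$, we obtain
$$(\Delta|\cdot|)^2\le(1-c)|h|^2-\tfrac12(1-c)^2a^2\le|h|^2-\tfrac12(1+c)^2\nu^2 .\qquad∎$$

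**Example 2.4.** By Lemma 2.3, the function $f(x)=-2|x|$ is θ-convex on the closed positive cone of $\ell^2$. For $\kappa<2$ it has no $\kappa\theta$-subgradient at any point. Indeed, increasing the $i$-th coordinate of $y$ to infinity would give $x^*_i\le\kappa-2$ for every $i$.

The second example is useful in low dimensions.

**Example 2.5.** Let $k_0=0$ and $k_{j+1}=1+k_j^2/4$. For every $\kappa<k_n$ there is a quadratic form which is θ-convex on an open box in $\mathbb R^n$ containing $0$, and has no $\kappa\theta$-subgradient at $0$. In particular $\kappa_2\ge5/4$ and $\kappa_4>\sqrt2$.

To see this, let $D_R=\prod_{j=1}^n(-R^{j-1/2},R^j)$. For $h\in D_R-D_R$ we have
$$\sum_jh_j^2/R^j\le\big(1+O(R^{-1/2})\big)|h| .$$
Indeed, at most one $j$ satisfies $R^{-1/2}|h|<R^j<R^{1/2}|h|$, and the other terms add up to $O(R^{-1/2})|h|$. So $f_R(x)=-2c_R\sum_jx_j^2/R^j$ is θ-convex on $D_R$ for suitable $c_R\to1$.

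Suppose that $\kappa\le2$ and that $f_R$ has a $\kappa\theta$-subgradient at $0$ for arbitrarily large $R$. These subgradients have norm at most $\kappa$, so they have a cluster point $x^*$ as $R\to\infty$. Testing at the points $R^j(0,\dots,0,1,s_{j+1},\dots,s_n)$, which lie in $\overline{D_R}$ for large $R$, we get
$$x_j^*\le\inf_s\Big(\kappa\sqrt{1+|s|^2}-\sum_{i>j}x_i^*s_i\Big)-2=\rho_j-2,\qquad \rho_j=\Big(\kappa^2-\sum_{i>j}(x_i^*)^2\Big)^{1/2}.$$
Hence $\rho_{j-1}^2\le\rho_j^2-(2-\rho_j)^2$, that is, $\rho_j\ge1+\rho_{j-1}^2/4$. Therefore $\kappa=\rho_n\ge k_n$.

## 3. A GAIN IN FINITE DIMENSIONAL SPACES

In this section we prove Jensen's inequality with a constant below 2 that depends only on the number of points. By Proposition 2.1, this yields Theorem 1.2(a).

**Theorem 3.1.** *Let $f$ be θ-convex on a convex subset $D$ of a Hilbert space. For convex combinations of $N$ points, (1) holds with $\kappa=2-e^{-136N}$.*

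Let μ be a finitely supported positive measure on $D$, with mass $|\mu|$ and barycenter $b(\mu)$. Put $G(\mu)=|\mu|f(b(\mu))$. In this notation θ-convexity reads
$$G(\mu+\nu)\le G(\mu)+G(\nu)+2|\nu|\,\|b(\nu)-b(\mu+\nu)\| .\tag{2}$$
We can also add ν to μ gradually. Divide ν into $m$ equal parts, add their atoms one at a time by (2), and let $m\to\infty$. The Riemann sums converge, and we obtain
$$G(\mu+\nu)\le G(\mu)+\int f\,d\nu+2\int_0^1\!\!\int\|y-b(\mu+\xi\nu)\|\,d\nu(y)\,d\xi .\tag{3}$$
For $\mu=\delta_{b(\nu)}$ this is (1) with $\kappa=2$.

To prove the theorem, we may assume that $\bar x=0$ and $f(0)=0$, and discard the terms with $t_jx_j=0$. Put $r_j=\|x_j\|$ and
$$\sigma=\sum_jt_j\big(f(x_j)+2r_j\big)\ge0 .$$
We must show that $\sigma\ge e^{-136N}\sum_jt_jr_j$.

**Lemma 3.2.** *Let $J$ be a set of indices, let $k\in J$, and put*
$$M=\sum_{j\in J}t_j,\qquad H=\sum_{j\in J}\frac{t_j}{r_j},\qquad R=\sum_{j\notin J}t_jr_j .$$
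*Then*
$$\sigma+6R\ge\frac{t_k}6\Big(\frac{6H}{t_k}+\frac M{t_kr_k}\Big)^{-1}.$$

*Proof.* Let $s=\min\{t_k/(6H),\,t_kr_k/M\}$ and $T=t_kr_k/s$, so that $T\ge M$. Put $e=x_k/r_k$ and $\nu=\sum_{j\in J\setminus\{k\}}t_j\delta_{x_j}$. Note that $\|\sum_{j\in J}t_jx_j\|\le R$. Starting from $T\delta_0$, we build the measure $\mu=T\delta_0+t_k\delta_{x_k}+\nu$ in two ways.

First add $t_k\delta_{x_k}$ by (2), and then ν by (3). After the first step the barycenter is at distance at most $r_k-s/2$ from $x_k$. During the second step it is within $R/T$ of $\zeta_1(\xi)e$, where
$$\zeta_1(\xi)=\frac{(1-\xi)sT}{T+t_k+\xi|\nu|}.$$

Alternatively, add ν by (3), and then $t_k\delta_{x_k}$ by (2). During the first step the barycenter is within $R/T$ of $-\zeta_2(\xi)e$, where
$$\zeta_2(\xi)=\frac{\xi sT}{T+\xi|\nu|}.$$
At the end it is within $R/T$ of $0$.

We have $0\le\zeta_i\le s$, and $I_i=\int_0^1\zeta_i$ lies in $[s/4,s/2]$. Moreover,
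$$\|x_j-\zeta e\|\le r_j-\zeta\frac{\langle x_j,e\rangle}{r_j}+\frac{\zeta^2}{2r_j}\qquad(\zeta\in\mathbb R).$$
With $\omega=\sum_{j\in J\setminus\{k\}}t_j\langle x_j,e\rangle/r_j$, the two procedures therefore give
$$G(\mu)\le\sum_{j\in J}t_j\big(f(x_j)+2r_j\big)+2R+Hs^2+\min\{-t_ks-2\omega I_1,\ 2\omega I_2\}.$$
Averaging the two entries with weights proportional to $I_2$ and $I_1$ shows that the minimum is at most $-t_ks/3$.

Let $\mu'=\sum_{j\notin J}t_j\delta_{x_j}$. By (1) with $\kappa=2$,
$$G(\mu')\le\sum_{j\notin J}t_j\big(f(x_j)+2r_j\big)+2R .$$
By (2), $0=G(\mu+\mu')\le G(\mu)+G(\mu')+2R$. Both statements also hold for $\mu'=0$, with $G(0)=0$. Consequently $\sigma+6R\ge t_ks/3-Hs^2\ge t_ks/6$. ∎

*Proof of Theorem 3.1.* We say that $j$ has class $p\in\mathbb Z$ if $2^{-p-1}<r_j\le2^{-p}$. Let $p$ run from the first nonempty class to the last. Denote by $n_p$ the size of class $p$, and by $J_p$ the union of the classes up to $p$. Let $M_p,H_p,R_p$ be the quantities of Lemma 3.2 for $J_p$.

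We select indices $k(p)\in J_p$ as follows. For the first class, $k(p)$ is an index of largest weight in it. Afterwards, $k(p)$ is an index of largest weight in class $p$ if this weight is at least $2t_{k(p-1)}$, and $k(p)=k(p-1)$ otherwise. Then $t_j\le2t_{k(p)}$ for all $j\in J_p$. Put
$$\tilde n_p=\sum_{i\le p}2^{i-p}n_i,\qquad m_p=\frac{2^{-p}M_p}{t_{k(p)}r_{k(p)}} .$$
Clearly $\sum_p\tilde n_p\le2N$ and $H_p\le4t_{k(p)}2^p\tilde n_p$.

We claim that $\sum_pm_p\le16N$. Fix $j$ and consider the distinct indices $k=k(p)$ with $j\in J_p$. Their weights are at least $t_j/2$ and at least double at each change, so $\sum_kt_j/t_k\le4$. For each such $k$ we have $\sum_{p:\,k(p)=k}2^{-p}\le4r_k$. Hence $j$ contributes at most 16 to $\sum_pm_p$, which proves the claim.

Let $a_p=\sigma+6R_p$. By Lemma 3.2,
$$a_{p-1}-a_p\le12\,n_pt_{k(p)}2^{-p}\le72\,n_p(24\tilde n_p+m_p)\,a_p .$$
Thus $a_{p-1}\le a_p\exp(72n_p+24\tilde n_p+m_p)$. Multiplying these inequalities, we obtain $\sigma+6\sum_jt_jr_j\le e^{136N}\sigma$. ∎

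## 4. ALMOST EXTREMAL θ-CONVEX FUNCTIONS

In this section we construct a Euclidean simplex with a vertex at $0$, and a function Φ on it which equals the norm at the vertices and satisfies $\Delta\Phi\le\|h\|$. The other vertices form blocks of nearly orthogonal vectors whose lengths decrease geometrically. With suitable weights, each block cancels the resultant of the earlier ones, so that the final resultant is exponentially small.

We use parameters $\tau,\beta,\gamma\in(0,1)$ with $\gamma\le\tau$, and an integer $W\ge2$. They are fixed in this order, each of $\tau,\beta,\gamma,1/W$ being sufficiently small in terms of the preceding ones. None of them depends on the number of blocks. Unless indicated otherwise, $C$ and $O(\cdot)$ refer to absolute constants. Put
$$\Lambda=1+\gamma/5,\qquad\lambda=\Lambda\tau,\qquad r_l=\tau^l .$$

For a finitely supported sequence $\alpha=(\alpha_l)_{l\ge0}$ define $B\alpha\in\ell^2$ by
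$$(B\alpha)_l=r_l(\chi_l-\lambda\chi_{l+1}),\qquad\chi_l=\alpha_l-\sum_{j<l}2^{l-j}\alpha_j\qquad(l\ge0).$$
Terms with a negative index are understood to vanish. By induction,
$$\alpha_l=\chi_l+2\sum_{j<l}4^{l-j-1}\chi_j .\tag{4}$$
We write $\mathbf 1_l$ for the $l$-th unit sequence.

**Lemma 4.1.** *(a) We have $|B\mathbf 1_l|^2=e_lr_l^2$ with $0\le e_l\le3$. For $j<l$ we have $\langle B\mathbf 1_j,B\mathbf 1_l\rangle=g_{l-j}r_l^2/\tau$, where*
$$g_1=-1+O(\tau),\qquad g_i=2^{i-1}(1+O(\tau))\quad(i\ge2).$$

*(b) For $j<k$ we have $r_j|\alpha_j|\le C(k-j)\Lambda^{k-j}\big(|B\alpha|+r_k|\alpha_k|\big)$.*

*Proof.* (a) The nonzero coordinates of $B\mathbf 1_j$ are $-\Lambda r_j$ at place $j-1$ (if $j\geq1$), $(1+2\lambda)r_j$ at place $j$, and $-(1-2\lambda)2^{i-j}r_i$ at the places $i>j$. In the inner product, place $l-1$ gives the main term. The other places contribute $O(2^{l-j}r_l^2)$.

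(b) Put $b=|B\alpha|+r_k|\chi_k|$. Iterating $r_j\chi_j=(B\alpha)_j+\Lambda r_{j+1}\chi_{j+1}$, we get $r_j|\chi_j|\le(k-j)\Lambda^{k-j}b$ for $j<k$. By (4) with $l=k$, it follows that $r_k|\chi_k|\le r_k|\alpha_k|+C\tau b$. Hence $b\le2(|B\alpha|+r_k|\alpha_k|)$. Now apply (4) with $l=j$. ∎

Fix $K\ge1$. We write the elements of $\mathbb R^{W(K+1)}$ as $a=(a_0,\dots,a_K)$ with blocks $a_l\in\mathbb R^W$, and set $a_l=0$ for all other $l$. Let $\alpha_l(a)$ be the sum of the coordinates of $a_l$, and put
$$[a_l]^2=|a_l|^2+\frac{|a_l|^2-\alpha_l(a)^2}{W-1}.\tag{5}$$
This quadratic form is nonnegative and vanishes exactly on the constant vectors. By Lemma 4.1(b) with $k>K$, the formula
$$\|a\|^2=\sum_l(1-\beta e_l)r_l^2[a_l]^2+\beta|B\alpha(a)|^2$$
defines a Euclidean norm. Our simplex is
$$S=\Big\{a\ge0:\sum_l\alpha_l(a)\le1\Big\}.$$
Its vertices in block $l$ have norm $r_l$.

For $m\in\mathbb Z$ let
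$$N_m(a)=\Big(\sum_{l\ge m}r_l^2|a_l|^2\Big)^{1/2},\qquad\pi_m(a)=\gamma\sum_{l\ge m}(1-\gamma)^{l-m}\alpha_l(a).$$
On $S$ we have $0\le\pi_m\le\gamma$ and $\sum_m\pi_m\le1$. Define
$$F=\sum_{m\in\mathbb Z}\pi_mN_m,\qquad Q(a)=\Big(\frac4\tau-6\Big)\sum_lr_l[a_l]^2+q(\alpha(a)),$$
where
$$q(\alpha)=6\sum_lr_l\alpha_l^2+\frac1\tau\sum_{j<l}(g_{l-j}+2)\,r_l\alpha_j\alpha_l .$$
Finally, put
$$\Phi=(1-4\beta/\tau)F+\beta Q .$$
This function is continuous and positively homogeneous of degree two, and it equals $\|\cdot\|$ at every vertex of $S$.

**Theorem 4.2.** *The parameters can be fixed so that $\Delta\Phi\le\|y-x\|$ for all $K$, all $x,y\in S$ and all $t\in(0,1)$. Thus $-2\Phi$ is θ-convex on $S$.*

We prepare the proof by two lemmas. Fix $x\ne y$ in $S$ and $t\in(0,1)$. Since $\|h\|\le2$, there is $k\ge0$ with $\tau^{1/2}r_k<\|h\|\le\tau^{-1/2}r_k$. Both the norm and Φ are proportional to the sequence $(r_l)$, so we rescale and assume that $r_l=\tau^{l-k}$. After interchanging $x,y$ and $t,1-t$ if necessary, we may also assume that $N_k(h^-)\le N_k(h^+)$. Put
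$$\rho=\|h\|,\qquad u^2=\sum_lr_l^2[h_l]^2,\qquad E=|B\alpha(h)|,\qquad\nu=N_k(h^-),$$
$$U=\max\{u^2-\nu^2/2,\ \rho^2/4\}^{1/2}.$$
Then $\tau^{1/2}<\rho\le\tau^{-1/2}$, $\beta E^2\le\rho^2$, and $u,U\le2\rho$. Define $M$ by
$$\rho=(1-4\beta/\tau)U+\beta Q(h)+\beta M .\tag{6}$$
The first lemma shows that $M\ge0$, and that $M$ is small only if $h$ is close to a vertex. The second shows that $\Delta F\le U+\beta M$.

**Lemma 4.3.** *Suppose that $M\le1$. Then $h=(1-s)v+h'$, where $v$ is a vertex in block $k$, $0\le s\le C\tau$, and $h'$ vanishes at the coordinate of $v$. Put*
$$\alpha'=\alpha(h'),\quad E'=|B\alpha'|,\quad n_l=\alpha_l(h^-),\quad d=s+\sum_{l\le k}n_l+\sum_{l>k}(2\tau)^{l-k}n_l .$$
*Then $d+E'^2\le4M$.*

*Proof. Step 1: a bound for $q$.* Let α be a finitely supported sequence with all $|\alpha_l|\le1$, and put $Z=|B\alpha|+\sum_{l\ge k}(2\tau)^{l-k}|\alpha_l|$. Lemma 4.1(b) gives
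$$|\alpha_j|\le C(2\tau)^{k-j}Z\qquad(j<k).\tag{7}$$
We have
$$q(\alpha)\le\sum_jr_j|\alpha_j|\Big(6|\alpha_j|+\sum_{l>j}(g_{l-j}+2)\tau^{l-j-1}|\alpha_l|\Big).$$
The inner sum is always at most $1+O(\tau)$. For $j\le k-2$, the whole bracket is at most $C(k-j)(2\tau)^{k-j-1}Z$ by (7). Therefore
$$q(\alpha)\le8\sum_{l\ge k}r_l|\alpha_l|+\frac3{2\tau}|\alpha_{k-1}|+C\tau Z^2.\tag{8}$$
Since $r_l/\tau\le r_l^2$ for $l<k$, it follows from (7) and (8) that
$$Q(h)\le\frac4\tau[h_k]^2+4u^2+C(1+E+\tau E^2).\tag{9}$$

*Step 2: locating $h$.* By (9),
$$\beta Q(h)\le O_\tau(\sqrt\beta)+C\tau\rho^2\le\rho/4 .$$
So $U=\rho/2$ would imply $M\ge\rho/(4\beta)>1$. Hence $U^2=u^2-\nu^2/2$, and (6) becomes
$$M=\frac4\tau U-Q(h)+\frac{\nu^2/(2\beta)+E^2-\sum_le_lr_l^2[h_l]^2}{\rho+U}.\tag{10}$$
Insert (9), and use $\rho+U\le3\rho$ and $\tau\rho\le\tau^{1/2}$ to absorb the term $C(E+\tau E^2)$. As $M\le1$, we obtain
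$$\frac4\tau\big(U-[h_k]^2\big)+\frac{\nu^2/\beta+E^2}{6\rho}\le C(1+\rho^2).\tag{11}$$
In particular $\nu^2=O_\tau(\beta)$ and $E=O_\tau(1)$. Hence $\rho$, $u$ and $U$ differ by $O_\tau(\beta)$.

Since $|h_k|^2\le1+\nu^2$, we get $[h_k]^2\le\min\{\rho^2,1\}+\tau$. Now (11) gives
$$\rho-\min\{\rho^2,1\}\le C\tau(1+\rho^2)\le2C\tau^{1/2}\rho .$$
This implies first that $\rho=1+O(\tau^{1/2})$, and then that $\rho=1+O(\tau)$. Using (11) again, we find that $[h_k]^2=1+O(\tau)$ and $E=O(1)$.

Thus $|h_k^+|^2\ge1-O(\tau)$, while the coordinates of $h^+$ add up to at most 1. So some coordinate of $h_k$ equals $1-s$ with $0\le s\le C\tau$. This gives the required decomposition. The coordinates of $(h')^+$ add up to at most $s$. Also $d\le2$ and $E'=O(1)$.

*Step 3: expansion at the vertex.* Put
$$w^2=|h'_k|^2+\sum_{l\ne k}r_l^2[h_l]^2,\qquad L=\langle B\mathbf 1_k,B\alpha'\rangle,$$
so that $|L|\le2E'$. Let $\mathcal R$ denote any quantity that is $O_\tau(\nu^2+d/W)$. By (5),
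$$[h_k]^2=(1-s)^2+|h_k'|^2+O(d/W).$$
Consequently $u^2=(1-s)^2+w^2+\mathcal R$, and
$$E^2-\sum_le_lr_l^2[h_l]^2=2(1-s)L+E'^2+O(w^2)+\mathcal R .$$
It follows that
$$U\ge1-s+w^2/3+\mathcal R,\qquad\rho+U=2(1-s)+O(w^2+\beta E')+\mathcal R .$$
As $\rho+U=2+O(\tau)$, formula (10) yields
$$M\ge\frac4\tau\Big(1-s+\frac{w^2}3\Big)-Q(h)+L+\frac{E'^2}3+\frac{\nu^2}{6\beta}-Cw^2+\mathcal R .\tag{12}$$

We now bound the two parts of $Q(h)$. If $2^{k-l}\le\tau^2$, then $r_l|h_l^-|^2\le\tau^2(2\tau)^{l-k}n_l$. The remaining indices $l\ge k$ are $O_\tau(1)$ in number, and for them $r_l|h_l^-|^2\le\nu^2/r_l=O_\tau(\nu^2)$. Hence
$$\sum_{l\ge k}r_l|h_l'|^2\le s^2+\tau^2d+\mathcal R .$$
Using $s\le C\tau$, we get
$$\Big(\frac4\tau-6\Big)\sum_lr_l[h_l]^2\le\Big(\frac4\tau-6\Big)(1-s)^2+4w^2+Cs+C\tau d+\mathcal R .\tag{13}$$

By Lemma 4.1(a),
$$q(\alpha(h))=6(1-s)^2+(1-s)\Big(L+\sum_lb_l\alpha_l'\Big)+q(\alpha'),$$
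where
$$b_l=\frac2\tau\quad(l<k),\qquad b_k=12-e_k,\qquad b_l=\big(2+(1-r_l)g_{l-k}\big)\frac{r_l}\tau\quad(l>k).$$
These numbers lie in $(0,2/\tau]$, so
$$\sum_lb_l\alpha_l'\le\frac{2s}\tau-\sum_lb_ln_l .$$
Moreover, $b_k\ge9$ and $b_l\ge(2\tau)^{l-k}/(4\tau)$ for $l>k$. Therefore
$$\sum_lb_ln_l-8\sum_{l\ge k}r_ln_l-\frac3{2\tau}n_{k-1}\ge d-s .$$
For the sequence $\alpha'$ we have $Z\le E'+d$. Thus $L+\sum_lb_l\alpha_l'=O(1)$ by (7). Applying (8) to $\alpha'$, we obtain
$$q(\alpha(h))\le6(1-s)^2+L+\Big(\frac7{2\tau}+C\Big)s-d+C\tau(d+E'^2).\tag{14}$$

Substitute (13) and (14) in (12). The terms $L$ cancel, and
$$M\ge\Big(\frac1{2\tau}-C\Big)s+\Big(\frac4{3\tau}-C\Big)w^2+(1-C\tau)d+\Big(\frac13-C\tau\Big)E'^2+\frac{\nu^2}{6\beta}+\mathcal R .$$
For τ small, and then β and $1/W$ small in terms of τ, the right-hand side is at least $(d+E'^2)/4$. ∎

The parameters τ and β are now fixed.

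**Lemma 4.4.** *If γ is sufficiently small and then $W$ is sufficiently large, independently of $K,x,y,t$, then $\Delta F\le U+\beta M$.*

*Proof.* In this proof $C$ may depend on τ and β, and $\alpha=\alpha(h)$. Put $\eta=1$ if $M>1$, and $\eta=d+E'^2$ if $M\le1$. In both cases $\eta\le4M$ and $\eta\le4$.

Apply Lemma 4.1(b) to α in the first case, and to $\alpha'$ in the second. This gives
$$r_l|\alpha_l|\le C(k-l)\Lambda^{k-l}\sqrt\eta\qquad(l<k).\tag{15}$$
We also have
$$\sum_{m>k}N_m(h)\le C\eta,\qquad\sum_{l\ge k}r_l^2\big(\alpha_l^2-|h_l|^2\big)\le C\eta .\tag{16}$$
These bounds are trivial in the first case, and follow from the definition of $d$ in the second. Put $Y_m=(k-m+1)^3\Lambda^{2(k-m)}$. By (5), (15) and (16),
$$N_m(h)^2\le u^2+CY_m\eta/W\qquad(m\le k).\tag{17}$$

Since each $\pi_m$ is linear,
$$\Delta F=\sum_m\big(\pi_m(y)N_m^++\pi_m(x)N_m^-\big),$$
where
$$N_m^+=\frac{N_m(y)-N_m(z)}{1-t}\le N_m(h^+),\qquad N_m^-=\frac{N_m(x)-N_m(z)}t\le N_m(h^-).$$
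By (16), the terms with $m>k$ contribute at most $C\gamma\eta$.

For $m\le k$, the $m$-th term equals
$$\min\{\pi_m(x),\pi_m(y)\}\,\Delta N_m+\pi_m(h)^+N_m^++\pi_m(h)^-N_m^- .$$
Both $N_m(h^+)$ and $N_m(h^-)$ are at least ν. By Lemma 2.3 and (17), each of the numbers $\Delta N_m$, $N_m^+$, $N_m^-$ is therefore at most
$$\big(N_m(h)^2-\nu^2/2\big)^{1/2}\le U+CY_m\eta/W .$$
Let ω be the smaller of the two sums $\sum_{m\le k}\pi_m(h)^\pm$. Let $\pi_m^*=\pi_m(z)$ if $\Delta N_m>U$, and $\pi_m^*=0$ otherwise. Since $\sum_{m\le k}\max\{\pi_m(x),\pi_m(y)\}\le1+\omega$, we obtain
$$\Delta F\le U+C\omega+C\gamma\eta+\frac{C\eta}W\sum_{m\le k}\big(|\pi_m(h)|+\pi_m^*\big)Y_m .\tag{18}$$

We first estimate ω. Put $\xi=\sum_{l<k}2^{k-l}|\alpha_l|$. By (15), $|\alpha_l|\le C(2\tau)^{k-l}$ for $l<k$, so $\xi\le C$. For $m\le k$,
$$\pi_m(h)=\gamma(1-\gamma)^{k-m}\sum_{l\ge m}(1-\gamma)^{l-k}\alpha_l .\tag{19}$$
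If the sum is extended to all $l$, the resulting sequence has constant sign. This changes $(\pi_m(h))_{m\le k}$ in the $\ell^1$-norm by at most
$$\gamma\sum_{l<k}(k-l)(1-\gamma)^{l-k}|\alpha_l|\le\gamma\xi .$$
Hence $\omega\le\gamma\xi$.

If $M\le1$, we can say more. For $l<k$ we have $|\alpha_l|\le d^{3/4}|\alpha_l|^{1/4}$, so $\xi\le Cd^{3/4}$. The sum in (19) is at least
$$1-s-n_k-(1-\gamma)-\xi\ge\gamma-d-\xi .$$
Thus either $\omega=0$, or $\gamma\le Cd^{3/4}$ and then $\omega\le C\gamma d^{3/4}\le C\gamma^{2/3}d$. In all cases,
$$\omega\le C\gamma^{2/3}\eta .$$

It remains to estimate the last sum in (18). By (19), $|\pi_m(h)|\le C(1-\gamma)^{k-m}$. If $\Delta N_m>U$, then the second inequality of Lemma 2.3 and (17) give $N_m(z)\le CY_m$. In that case
$$\alpha_l(z)\le\sqrt W\,|z_l|\le C\sqrt W\,Y_m\tau^{k-l}\qquad(m\le l<k).$$
Hence $\pi_m^*\le C\sqrt W\,Y_m(1-\gamma)^{k-m}$ for all $m\le k$. Altogether,
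$$\Delta F\le U+C\eta\Big(\gamma^{2/3}+\frac1{\sqrt W}\sum_{i\ge0}(i+1)^6\big((1-\gamma)\Lambda^4\big)^i\Big).$$
The series converges because $(1-\gamma)\Lambda^4\le e^{-\gamma/5}$. Choosing γ and then $W$, we get $\Delta F\le U+\beta\eta/4\le U+\beta M$. ∎

*Proof of Theorem 4.2.* Lemma 4.3 implies that $M\ge0$. By Lemma 4.4 and (6),
$$\Delta\Phi=(1-4\beta/\tau)\Delta F+\beta Q(h)\le(1-4\beta/\tau)U+\beta M+\beta Q(h)=\rho .\qquad∎$$

We can now complete the proof of the main result.

*Proof of Theorem 1.2(b).* We return to $r_l=\tau^l$. For $0\le l\le K$ put $\chi_l=\lambda^{K-l}/4$ and define $\alpha_l$ by (4). Put $\alpha_l=0$ for $l>K$. Then $\chi_l\le\alpha_l\le2\chi_l$ for $l\le K$, and $\sum_l\alpha_l<1$.

Give weight $\alpha_l/W$ to each vertex in block $l$, and the remaining weight to $0$. The barycenter $\bar x$ is an interior point of $S$, and $[\bar x_l]=0$ for all $l$. Moreover, $(B\alpha)_l=0$ for $l<K$, and $(B\alpha)_l=O(2^{l-K}r_l)$ for $l\ge K$. Hence
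$$\|\bar x\|\le C\sqrt\beta\,r_K\le r_K .$$
Since Φ is homogeneous of degree two, Theorem 4.2 with $x=0$ and $y=\bar x$ gives $\Phi(\bar x)\le r_K$. On the other hand, Φ and the norm have the same mean over the vertices, namely
$$A=\sum_l\alpha_lr_l\ge\alpha_0=\Lambda^Kr_K/4 .$$

Let $f=-2\Phi$ on the interior of $S$. Suppose that $\partial_{\kappa\theta}f(\bar x)\ne\emptyset$ for some $\kappa\le2$. By continuity, the subgradient inequality holds at the vertices. Averaging it, we get $2A-2r_K\le\kappa(A+r_K)$, and so
$$2-\kappa\le4r_K/A\le16\Lambda^{-K}.$$

Our space is isometric to the standard $\mathbb R^{W(K+1)}$, and $W$ and $\Lambda>1$ are absolute constants. Composition with an orthogonal projection carries an example to every higher dimension. Taking $K=\lfloor n/W\rfloor-1$, we obtain $c>0$ and $n_0$ such that, for every $n\ge n_0$, some continuous θ-convex function in dimension $n$ has no $(2-e^{-cn})\theta$-subgradient at some point.

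Decrease $c$ so that $2-e^{-cn_0}<5/4$. Then Example 2.5 covers the dimensions $2\le n<n_0$. Proposition 2.2 makes all these examples smooth and defined on the whole of $\mathbb R^n$. ∎

## 5. FINAL REMARKS AND COMMENTS

In every dimension $n\ge2$, the hypothesis $\theta(x,x)=0$ of [5, Remark 5.4] cannot be dropped, even if the gradient may be replaced by an arbitrary vector. For constant θ, a better choice of vector is guaranteed to remove only an exponentially small fraction of the additional term $\theta(x,x)$. In an infinite dimensional Hilbert space no fraction can be removed. Indeed, composing the functions of Theorem 1.2(b) with orthogonal projections gives smooth, everywhere defined examples for every $\kappa<2$.

Our constants $c$ and $C$ are far apart, and we do not know whether $(2-\kappa_n)^{1/n}$ converges. We have not determined $\kappa_n$ exactly for any $n\ge2$. Finally, Lemma 3.2 uses a second order expansion of the Euclidean norm, so our argument does not decide whether the best factor is less than 2 in every finite dimensional normed space.
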